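# Opposite Faces: A Calculus Proof That Linear Attention with a Continuous Kernel $\mathbb R^d\to\mathbb R^d$ Is Not Injective

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax attention distinguishes any two queries under a rank condition on the keys. Han et al. showed that normalized linear attention does not: for every continuous kernel $\phi:\mathbb R^d\to\mathbb R^d$, two different queries receive the same weights. Their proof cites Brouwer's invariance of domain theorem, which carries all of the difficulty. We give a proof of about one page that uses only calculus and Weierstrass approximation. If linear attention were injective, one could build a smooth map whose Jacobian determinant vanishes everywhere, by the chain rule, and integrates to $1$ over a cube, by integration by parts. The proof applies to all keys for which the denominator is not identically zero. It finds two confused queries on opposite faces of every closed cube on which the denominator has no zero.

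## 1 Introduction

Linear attention [3] lowers the cost of Softmax attention [2] from quadratic to linear in the number of tokens, usually with a loss of accuracy. Han et al. [1] attribute part of this loss to *semantic confusion*, in which different queries receive identical attention weights. Their main theorem, Proposition 2 of [1], says that no continuous kernel $\phi:\mathbb R^d\to\mathbb R^d$ avoids confusion.

The cause is easy to describe. A query has $d$ degrees of freedom, and dividing by the sum of the scores leaves only $d-1$. For a kernel that is merely continuous, however, this count is not a proof. In fact the theorem is equivalent to the following form of invariance of dimension (Proposition 4):

$$\text{there is no continuous injection } \mathbb R^d\to\mathbb R^{d-1}. \tag{1}$$

An argument that quotes invariance of domain, as in [1], or the Borsuk–Ulam theorem therefore leaves the whole problem inside the quotation. A real simplification has to include a proof of (1).

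The elementary proofs of (1) that we know have two stages. They first establish an existence theorem, such as Sperner's lemma or Brouwer's fixed point theorem, and then extract a statement about dimension from it. We do not pass through an existence theorem. A smooth map that factors through $\mathbb R^{d-1}$ already has zero Jacobian determinant, and this directly contradicts an integral identity on the cube.

The paper offers three things. **(1) A short, complete proof** of non-injectivity for every continuous $\phi:\mathbb R^d\to\mathbb R^d$ and all keys for which linear attention is defined at some query. **(2) A location for the confusion.** It occurs between opposite faces of every closed cube on which linear attention is defined. **(3) A converse.** The non-injectivity theorem implies (1), so the special form of attention offers no way around the dimension argument.

## 2 Related Works

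**Injectivity of attention.** Propositions 1–3 below are due to Han et al. [1], apart from the assertion about cubes in Proposition 2. For an injective kernel, they apply invariance of domain to $\phi/\|\phi\|$ and obtain two collinear feature vectors. We keep their observation that normalization forgets the scale of a feature vector. Our proofs of Propositions 1 and 3 are condensed versions of theirs.

**Invariance of dimension.** The theorem goes back to Brouwer [4], and Sperner [5] gave a combinatorial proof. Kulpa proved the Poincaré–Miranda theorem by a cubical parity count [6] and deduced invariance of domain from it [7]. The shortest self-contained treatment we know is Müger's [8], which combines Kulpa's count with a construction of separating sets taken from van Mill. Detecting dimension through pairs of disjoint closed sets is an idea of Eilenberg and Otto [9], and Kulpa [10] studied maps that keep opposite faces apart. The statement of our Lemma 2 is classical. It follows, for example, from Corollary 4.2 and Proposition 4.3 of [8].

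**Jacobian integrals.** Showing that one Jacobian integral is both zero and nonzero is a standard way to prove the fixed point theorem. See Dunford and Schwartz [11], the related argument of Lax [12], and Krylov's recent note [13]. The closest setting to ours is Mawhin's proof of the Poincaré–Miranda theorem by Stokes' formula on a box [14]. Our Lemma 1 is an instance of that formula, which we prove by hand. What we contribute is the direct passage from this identity to non-injectivity. We know no source for that shortcut, although it may be folklore.

## 3 Preliminaries

**Attention functions.** Fix $d,N\ge1$ and keys $K_1,\dots,K_N\in\mathbb R^d$, the rows of $K\in\mathbb R^{N\times d}$. For a kernel $\phi:\mathbb R^d\to\mathbb R^d$, let $\phi(K)$ have rows $\phi(K_j)^\top$, and put $s=\sum_j\phi(K_j)$. Write $\mathbf 1\in\mathbb R^N$ for the all-ones vector. The Softmax and linear attention weights of a query $q$ are

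$$\mathrm S_K(q)=\frac{\exp(Kq)}{\mathbf 1^\top\exp(Kq)},\qquad \mathrm L_K(q)=\frac{\phi(K)\,\phi(q)}{s^\top\phi(q)}, \tag{2}$$

where $\exp$ acts entrywise. The domain of $\mathrm L_K$ is

$$\Omega=\{q\in\mathbb R^d: s^\top\phi(q)\ne0\}.$$

In [1], $\mathrm L_K$ is treated as a function on all of $\mathbb R^d$. We need only $\Omega\neq\emptyset$, without which $\mathrm L_K$ is defined nowhere.

**Cubes and faces.** Let $I=[0,1]^d$. Its $i$-th pair of opposite faces is

$$A_i=\{x\in I:x_i=0\},\qquad B_i=\{x\in I:x_i=1\}.$$

A *cube* is a set $a+rI$ with $a\in\mathbb R^d$ and $r>0$. *Smooth* means $C^\infty$, and $Du=(\partial_ju_i)_{i,j}$ is the Jacobian matrix of $u$.

**Tools.** Besides the basic rules of differentiation and iterated integration, we use three facts.

- Disjoint nonempty compact sets in Euclidean space are a positive distance apart.
- A continuous function on $I$ is a uniform limit of polynomials (Weierstrass).
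- The convolution of a bounded measurable function with a smooth compactly supported function is smooth.

## 4 Analysing the Injectivity of Attention

This section states the results and explains the argument. Appendix A contains the full proofs.

### 4.1 Softmax and Linear Attention

**Proposition 1** (Softmax separates queries). *If $\operatorname{rank}[K,\mathbf 1]=d+1$, then $\mathrm S_K$ is injective.*

**Proposition 2** (Linear attention confuses queries). *Suppose that $\phi:\mathbb R^d\to\mathbb R^d$ is continuous and $\Omega\ne\emptyset$. Then $\mathrm L_K(p)=\mathrm L_K(q)$ for some distinct $p,q\in\Omega$. Moreover, every cube contained in $\Omega$ has such a pair on two opposite faces.*

**The argument.** The weights depend on $q$ only through $\phi(q)/s^\top\phi(q)$, which lies in a hyperplane. If Proposition 2 failed, some continuous $f:I\to\mathbb R^{d-1}$ would therefore keep each face apart from its opposite. Approximate $f$ by a polynomial map $F$, and choose smooth functions $g_i$ equal to $0$ on $F(A_i)$ and to $1$ on $F(B_i)$. The composition

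$$u:\ \mathbb R^d\xrightarrow{\ F\ }\mathbb R^{d-1}\xrightarrow{\ g\ }\mathbb R^d$$

has $\det Du=0$ everywhere. Yet its values on the faces force $\int_I\det Du=1$.

**An example.** For $d=2$, the last step is the identity

$$\det Du=\partial_2(u_2\,\partial_1u_1)-\partial_1(u_2\,\partial_2u_1).$$

The second term integrates to zero, because $u_1$ is constant on the left and right sides of the square. The first integrates to $\int_0^1\partial_1u_1(t,1)\,dt=1$. In general, the same calculation lowers the dimension by one.

**Normalizing by subtraction.** The remedy proposed in [1] is InLine attention,

$$\mathrm{InL}_K(q)=\phi(K)\phi(q)+\frac{1-s^\top\phi(q)}{N}\,\mathbf 1. \tag{3}$$

**Proposition 3** (InLine separates queries). *If $\phi$ is injective and $\operatorname{rank}[\phi(K),\mathbf 1]=d+1$, then $\mathrm{InL}_K$ is injective.*

### 4.2 Necessity of the Dimension Argument

Linear attention can reproduce the collisions of any continuous map into $\mathbb R^{d-1}$.

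**Proposition 4** (Converse). *Let $N\ge d$ and let $h:\mathbb R^d\to\mathbb R^{d-1}$ be continuous. There are a continuous kernel $\phi:\mathbb R^d\to(0,\infty)^d$ and keys $K\in\mathbb R^{N\times d}$ such that $\Omega=\mathbb R^d$ and*

$$\mathrm L_K(p)=\mathrm L_K(q)\iff h(p)=h(q).$$

Thus every proof of the non-injectivity theorem, even one restricted to positive kernels, also proves (1).

## 5 Comparison with Existing Proofs

The table lists what each route requires once its topological citations are unfolded.

| Route | Existence theorem proved first | Further argument needed for (1) |
|---|---|---|
| Han et al. [1], completed by [6, 7] | Poincaré–Miranda, through a cubical Sperner lemma | A proof of invariance of domain |
| Antipodal points [15] | Borsuk–Ulam | Restriction to a sphere |
| Müger [8] | An intersection theorem, through grid simplices, a parity count and a limit | Construction of separating sets with empty intersection |
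| Analytic proofs [11–14] | Brouwer or Poincaré–Miranda, through a Jacobian identity and smoothing | Invariance of domain, separating sets, or a general position argument |
| **This paper** | **None** | **A Jacobian identity and smoothing** |

Müger reports about seven pages for Kulpa's route and four for his own. Lemmas 1 and 2 below replace these with about one page. The comparison with the analytic route does not depend on page counts. That route uses a Jacobian identity and smoothing to finish its first stage, whereas here the same two tools finish the whole proof.

## 6 Conclusion

The non-injectivity of linear attention with a continuous kernel $\mathbb R^d\to\mathbb R^d$ follows from evaluating one integral in two ways. Keeping opposite faces apart is a consequence of injectivity that, unlike injectivity itself, survives uniform approximation. This allows the passage to smooth maps, where the informal count of degrees of freedom becomes a bound on the rank of a matrix.

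# Appendix

## A Mathematical Proof

Section A.2 is the complete proof of the main theorem. It does not depend on the other subsections.

### A.1 Proof of Proposition 1

Suppose that $\mathrm S_K(p)=\mathrm S_K(q)$. Taking logarithms in (2) gives $K(p-q)=c\mathbf 1$ for a scalar $c$. The columns of $[K,\mathbf 1]$ are linearly independent, so $p=q$. ∎

### A.2 Proof of Proposition 2

**Lemma 1** (Jacobian integral). *Let $u:\mathbb R^d\to\mathbb R^d$ be smooth, with $u_i=0$ on $A_i$ and $u_i=1$ on $B_i$ for every $i$. Then $\int_I\det Du=1$.*

*Proof.* We use induction on $d$. The case $d=1$ is the fundamental theorem of calculus.

Let $d\ge2$. For a permutation $\sigma$ of $\{1,\dots,d\}$, put $P_\sigma=\prod_{i<d}\partial_{\sigma(i)}u_i$. Then

$$\det Du=\sum_\sigma\operatorname{sgn}(\sigma)\,P_\sigma\,\partial_{\sigma(d)}u_d=\sum_\sigma\operatorname{sgn}(\sigma)\,\partial_{\sigma(d)}(u_dP_\sigma). \tag{4}$$

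Indeed, the extra terms produced by the product rule are

$$\operatorname{sgn}(\sigma)\,u_d\,\big(\partial_{\sigma(d)}\partial_{\sigma(k)}u_k\big)\prod_{i\ne k,d}\partial_{\sigma(i)}u_i\qquad(k<d),$$

and they cancel in pairs when the values $\sigma(k)$ and $\sigma(d)$ are exchanged.

Fix $\sigma$ and let $j=\sigma(d)$. Integrating first in $x_j$ gives

$$\int_I\partial_j(u_dP_\sigma)=\int_{B_j}u_dP_\sigma-\int_{A_j}u_dP_\sigma .$$

There are two cases.

1. If $j<d$, then $P_\sigma$ contains the factor $\partial_{\sigma(j)}u_j$, and $\sigma(j)\ne j$. This is a derivative along the faces $A_j$ and $B_j$, on each of which $u_j$ is constant. Both integrals vanish.
2. If $j=d$, the right side equals $\int_{B_d}P_\sigma$, since $u_d=0$ on $A_d$ and $u_d=1$ on $B_d$.

Hence (4) gives

$$\int_I\det Du=\int_{B_d}\ \sum_{\sigma(d)=d}\operatorname{sgn}(\sigma)P_\sigma=\int_{[0,1]^{d-1}}\det Dv,$$

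where $v_i(y)=u_i(y,1)$ for $i<d$. The map $v$ satisfies the hypothesis in dimension $d-1$, so the last integral is $1$. ∎

**Lemma 2** (Opposite faces). *If $f:I\to\mathbb R^{d-1}$ is continuous, then $f(A_i)\cap f(B_i)\ne\emptyset$ for some $i$.*

*Proof.* For $d=1$ the target is a single point. Let $d\ge2$ and suppose that the claim fails. By compactness, there is $\delta>0$ with $\operatorname{dist}(f(A_i),f(B_i))\ge4\delta$ for all $i$.

Choose a polynomial map $F:\mathbb R^d\to\mathbb R^{d-1}$ with $\|F-f\|<\delta$ on $I$. Choose also a smooth probability density $\eta$ on $\mathbb R^{d-1}$ supported in the ball $\|z\|\le\delta$. Define the smooth map $g:\mathbb R^{d-1}\to\mathbb R^d$ by

$$g_i(y)=\int_{E_i}\eta(y-z)\,dz,\qquad E_i=\{z:\operatorname{dist}(z,f(B_i))<2\delta\}.$$

For $x\in I$, every $z$ with $\eta(F(x)-z)\ne0$ satisfies $\|z-f(x)\|<2\delta$. All such $z$ lie in $E_i$ if $x\in B_i$, and none does if $x\in A_i$. Thus $u=g\circ F$ has $u_i=1$ on $B_i$ and $u_i=0$ on $A_i$, and Lemma 1 gives $\int_I\det Du=1$.

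But $Du(x)=Dg(F(x))\,DF(x)$ has rank at most $d-1$, because $DF(x)$ has $d-1$ rows. So $\det Du=0$ everywhere, a contradiction. ∎

*Proof of Proposition 2.* The set $\Omega$ is open and nonempty, so it contains a cube. Let $a+rI$ be any cube in $\Omega$. On $\Omega$ we have

$$\mathrm L_K(q)=\phi(K)\,\psi(q),\qquad\text{where }\ \psi(q)=\frac{\phi(q)}{s^\top\phi(q)}. \tag{5}$$

The map $\psi$ is continuous and takes values in the hyperplane $\{y:s^\top y=1\}$, which we identify affinely with $\mathbb R^{d-1}$. Lemma 2, applied to $x\mapsto\psi(a+rx)$, gives points $p,q$ on opposite faces of $a+rI$ with $\psi(p)=\psi(q)$. These points are distinct, and $\mathrm L_K(p)=\mathrm L_K(q)$ by (5). ∎

### A.3 Proof of Proposition 3

Suppose that $\mathrm{InL}_K(p)=\mathrm{InL}_K(q)$. By (3), $\phi(K)(\phi(p)-\phi(q))=c\mathbf 1$ for a scalar $c$. The columns of $[\phi(K),\mathbf 1]$ are linearly independent, so $\phi(p)=\phi(q)$. Since $\phi$ is injective, $p=q$. ∎

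### A.4 Proof of Proposition 4

Put $\phi=(1,e^{h_1},\dots,e^{h_{d-1}})$, and let $W$ be the linear span of $\phi(\mathbb R^d)$. Since $\dim W\le d\le N$, we can choose keys such that $\phi(K_1),\dots,\phi(K_N)$ span $W$. All entries of $\phi$ are positive, so $\Omega=\mathbb R^d$.

If $h(p)=h(q)$, then $\phi(p)=\phi(q)$, and the weights agree.

Conversely, suppose that $\mathrm L_K(p)=\mathrm L_K(q)$. By (5), the vector $\psi(p)-\psi(q)\in W$ is orthogonal to every $\phi(K_j)$, so it is zero. Dividing $\psi$ by its first coordinate recovers $\phi$. Hence $\phi(p)=\phi(q)$, and so $h(p)=h(q)$. ∎

## B Limitations

As in [1], Proposition 2 concerns kernels whose feature dimension equals the query dimension. It does not extend to $d+1$ features. For $N\ge d+1$, the argument of Section A.4 shows that $\phi(q)=(1,e^{q_1},\dots,e^{q_d})$ gives an injective $\mathrm L_K$ for suitable keys.

The proof shows that confused queries exist. It does not say how often they arise in a trained model or how they affect accuracy, which [1] studies experimentally.
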